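# The Cost of Rare-Event Simulation for Convex Functions of Random Variables with Regularly Varying Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

In rare-event simulation the loss function is often an expensive black box. We determine, up to factors $n^{o(1)}$, the worst-case number of evaluations needed to estimate a tail probability of a convex loss of $n$ independent and identically distributed inputs. The right tail of the inputs is regularly varying with index $\alpha$ and the left tail is no heavier. The loss must be nondecreasing unless the two tails are comparable. For fixed relative error and confidence the answer is $n^{\kappa+o(1)}$, with

$$\kappa=\max\{0,\ 1-1/\alpha,\ \alpha/2-1\},$$

apart from a term that is doubly logarithmic in the rarity of the event. Far fewer evaluations than inputs therefore suffice when $\alpha<4$. We also determine the dependence on the relative error, provided it is at least a fixed negative power of $n$. The algorithm plants many large jumps at once and locates the dangerous ones by group testing. For nondegenerate inputs with all moments finite, no algorithm has polynomial cost.

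## 1 Introduction

Consider the problem of estimating $p=P(L(X)>b)$, where $X=(X_1,\dots,X_n)$ has independent and identically distributed (iid) heavy-tailed coordinates and $L$ is convex. Examples are sums, maxima of partial sums, completion times of activity networks, norms of linear images of $X$, and minimal costs of linear programs with right-hand side $X$. Standard Monte Carlo needs about $1/(\varepsilon^2p)$ evaluations of $L$ to reach relative error $\varepsilon$, which is prohibitive when $p$ is small.

For the sum of a fixed number of regularly varying variables, Dupuis, Leder and Wang [13] removed the factor $1/p$ by dynamic importance sampling. At each step their scheme may force a jump over most of the remaining distance to the threshold. Efficient schemes are also known for other specific functionals, including compound sums, maxima of random walks, activity networks and events caused by several jumps [2, 5, 6, 9, 17, 19, 20]. All of them use the formula for $L$ to decide which inputs should jump, and how far. Deo and Murthy [11] gave a sampler that needs only evaluations of $L$. It covers nonconvex losses and dependent inputs, and its guarantee is logarithmic efficiency for a fixed, asymptotically homogeneous loss in a fixed dimension.

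The authors of [13] pointed to the absence of a general theory for heavy tails. A basic question for such a theory is how hard the problem is for the best possible method, when $n$ is large and the distances to the threshold are not given. We answer this question for convex losses. Suppose an evaluation reports whether $L(x)>b$. Under the assumptions of Section 2, and up to factors $n^{o(1)}$, the number of evaluations that is necessary and sufficient for all $p\ge q$ is

$$\Psi(n,\varepsilon,q)\doteq \varepsilon^{-2}(n\varepsilon^2)^{(1-1/\alpha)^+}+\varepsilon^{-2}n^{(\alpha/2-1)^+}+\log\log(1/q). \tag{1.1}$$

The first term is the cost of finding the inputs whose jumps matter. The second is the cost of moderately rare events that are not caused by a single jump. The third is the cost of finding the scale of the problem. The first two terms remain necessary even if each evaluation returns the value and all subgradients of $L$. We know of no earlier matching bounds in the dimension for this problem.

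Several of the ideas come from earlier work.

- The likelihood ratio bound in [13, Lemma 3.4] uses the fact that a step covering a fraction $a$ of the remaining distance leaves a fraction $1-a$. Our starting point is that a version of this holds for every convex set. It yields a rough single big jump principle, in nearly the range known for sums [10, 21].
- Group testing goes back to Dorfman [12], and is used in simulation for factor screening [3]. Estimating a sum of powers from the largest entries of a randomly thinned or rescaled vector is a technique from data streams [1, 18].
- Hiding a cap in a ball is a standard source of oracle lower bounds [8].

Section 2 states the main theorem and describes the algorithm. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 shows that polynomial cost is lost without power tails, and also without convexity.

## 2 Problem setup

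Let $\mu$ be the law of $X$. Put $\bar F(t)\doteq P(X_1>t)$ and $G(t)\doteq P(|X_1|>t)$, with $G(\infty)=0$. We assume that for some $\alpha>0$

$$\lim_{t\to\infty}\frac{\bar F(at)}{\bar F(t)}=a^{-\alpha}\ \text{ for all }a>0,\qquad \sup_{t\ge0}\frac{G(t)}{\bar F(t)}<\infty. \tag{2.1}$$

No density is needed. Potter's bounds [4, Theorem 1.5.6] give, for each $\alpha'>\alpha$, a constant $C$ such that

$$G(ut)\le Cu^{-\alpha'}G(t),\qquad 0<u\le1,\ t>0. \tag{2.2}$$

We work with the set $K=\{L\le b\}$ and write $p=p(K)\doteq P(X\notin K)$. Call $K$ a *lower set* if $x\in K$ and $y\le x$ imply $y\in K$. The *admissible* sets are the convex Borel lower sets. If $\liminf_{t\to\infty}P(X_1<-t)/\bar F(t)>0$, then all convex Borel sets are admissible.

An algorithm knows the law of $X_1$ and may be randomized and adaptive. It learns about $K$ only through *queries* "is $x\in K$?", at points $x\in\mathbb R^n$ of its choice. Let $Q(n,\varepsilon,q)$ be the least $Q$ for which some algorithm making at most $Q$ queries returns $\hat p$ with

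$$P(|\hat p-p|\le\varepsilon p)\ge 3/4\quad\text{for every admissible }K\subset\mathbb R^n\text{ with }p(K)\ge q. \tag{2.3}$$

The median of $O(\log(1/\delta))$ independent runs has confidence $1-\delta$.

**Theorem 2.1** *Assume (2.1) and fix $A,\gamma>0$. For all sufficiently large $n$, all $n^{-A}\le\varepsilon\le1/10$ and all $0<q\le n^{-4\alpha}$,*

$$n^{-\gamma}\,\Psi(n,\varepsilon,q)\le Q(n,\varepsilon,q)\le n^{\gamma}\,\Psi(n,\varepsilon,q).$$

If $\varepsilon$ is fixed and $\log\log(1/q)=n^{o(1)}$, the theorem gives $Q=n^{\kappa+o(1)}$, with the following exponents.

| Tail index | $\kappa$ |
|---|---|
| $0<\alpha\le1$ | $0$ |
| $1\le\alpha\le2+\sqrt2$ | $1-1/\alpha$ |
| $\alpha\ge2+\sqrt2$ | $\alpha/2-1$ |

From now on $\zeta\doteq(\alpha/2-1)^+$. Positive constants $c,C$ may depend on the law of $X_1$ and on fixed parameters such as $A$ and $\gamma$, but not on $n,\varepsilon,q$ or $K$. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly in $\varepsilon,q$ and $K$.

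### 2.1 A screening algorithm

Let $X^1,X^2,\dots$ be iid with law $\mu$. We call them *rows*, and call a row outside $K$ a *hit*. Put $k\doteq\lceil32/\varepsilon^2\rceil$ and let $T$ be the index of the $k$-th hit. The algorithm tries to compute the inverse sampling estimate $k/T$ (cf. [15]) while querying very few rows.

A *probe* of a vector $t\in[0,\infty)^n$ draws $Y\sim\mu$ and independent uniform signs $\xi_1,\dots,\xi_n$. It *exits* if $Y\notin K$ or $Y+\sum_j\xi_jt_je_j\notin K$. A *test* of $t$ consists of $\lceil\log^2n\rceil$ independent probes. It is *positive* if at least a fraction $1/20$ of them exit.

**Screening algorithm:** The parameter is $\gamma>0$.

1. Query the first $\lceil2kn^{\zeta+\gamma}\rceil$ rows and record the hits.
2. Find the least $s\in\{1,2,4,\dots\}$ for which the test of $(s,\dots,s)$ is positive, using the same pairs $(Y,\xi)$ for every $s$. By convexity the outcome is monotone in $s$, so doubling and bisection on $\log_2s$ find it. Set $N_0\doteq\lceil1/(n^2G(s))\rceil$.
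3. Process the remaining rows in consecutive blocks of sizes $N_0,2N_0,4N_0,\dots$, using fresh probes for every test. In each block do the following.
   - Let $M_j$ be the largest of the $|X^i_j|$ in the block. A *group* $S\subset\{1,\dots,n\}$ is tested by testing the vector $(\log n)\sum_{j\in S}M_je_j$.
   - Test the full group. Whenever a group with more than one element is positive, split it into two nearly equal halves and test both.
   - For each positive singleton $\{j\}$, take the entries of column $j$ in decreasing order of modulus. Test $(\log n)|X^i_j|e_j$, and flag row $i$ if the test is positive. Stop at the first negative test.
   - Query the flagged rows and record the hits.

The algorithm stops once $k$ hits have been recorded at the end of Step 1 or of a block. It returns $k/\hat T$, where $\hat T$ is the $k$-th smallest recorded index.

**Remark 2.1** The blocks need not be generated. Write $|X^i_j|$ as a nonincreasing function of a uniform variable. The smallest uniforms in a column can be generated one at a time and assigned to distinct random rows. The other entries of a flagged row are then uniform above the last value revealed in their column. As in [13], what is needed is the ability to sample from conditioned versions of the input law.

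**Remark 2.2** Theorem 2.1 counts evaluations, and merely writing down a query takes $n$ operations. The guarantee is (2.3); we do not claim that the estimate is unbiased. Logarithmic factors have not been optimized.

## 3 The upper bound

**Theorem 3.1** *Under the assumptions of Theorem 2.1, let $K$ be admissible with $p\ge q$. With probability at least $3/4$, the screening algorithm stops within $n^{2\gamma}\Psi(n,\varepsilon,q)$ queries and has relative error at most $\varepsilon$. If $p\le n^{-\zeta-\gamma}$, Step 1 may be omitted, and the second term of $\Psi$ may then be replaced by $\varepsilon^{-2}$.*

The upper bound in Theorem 2.1 follows by using the parameter $\gamma/2$ and stopping when the budget is exhausted.

### 3.1 The thresholds of a convex set

For $x$ in the interior $K^\circ$ of $K$, let

$$\rho_j(x)\doteq\sup\{t>0:\ x+te_j\in K\text{ and }x-te_j\in K\}.$$

Put $\rho_j=0$ off $K^\circ$, and $\rho=(\rho_1,\dots,\rho_n)$. Let $m_j\in[0,\infty]$ be a median of $\rho_j(X)$. These numbers play the role that the threshold plays for a sum. They appear only in the analysis.

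**Proposition 3.2** *Fix $\gamma>0$. There is $C_0\ge1$ such that the following hold uniformly over admissible $K$ with $0<p\le n^{-\zeta-\gamma}$, for large $n$.*

*(a) The set $E\doteq\{y\in K^\circ:\rho_j(y)\ge m_j/C_0\text{ for all }j\}$ satisfies $\mu(E)=1-o(1)$.*

*(b) $\sum_jG(m_j)\le Cp$.*

*(c) For each fixed $D$, $\ P(X\notin K,\ |X_j|\le m_j/\log n\text{ for all }j)=o(p^D)$.*

The proof follows four lemmas. A hyperplane has $\mu$-measure at most the largest atom of $X_1$, so we may assume that $K^\circ\ne\emptyset$ and $K\ne\mathbb R^n$. On $K^\circ$, each $\rho_j$ is either identically infinite or finite, positive and concave. At least one of them is finite. By convexity $y+z\in K$ whenever $y\in K^\circ$ and $\sum_j|z_j|/\rho_j(y)<1$. Hence

$$y\in E,\quad \sum_j|z_j|/m_j<1/C_0\quad\Longrightarrow\quad y+z\in K. \tag{3.1}$$

**Lemma 3.3** *Let $r>0$ and $0<\theta<\min(1,r/\alpha)$. If $M$ is the maximum of $N$ independent copies of $|X_1|$, then for all $w\in(0,\infty]^n$*

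$$\sum_j\mathbb E\min\{1,(M/w_j)^r\}\le Cn^{1-\theta}\Big(N\sum_jG(w_j)\Big)^\theta,$$

*where $C$ does not depend on $N$ or $w$.*

**Proof.** Choose $\alpha'>\alpha$ with $\theta\alpha'<r$. The $j$-th term equals $\int_0^1ru^{r-1}P(M>uw_j)\,du$. By (2.2),

$$P(M>uw_j)\le(NG(uw_j))^\theta\le Cu^{-\theta\alpha'}(NG(w_j))^\theta.$$

Integrate, and sum over $j$ using Hölder's inequality. ■

Let $0<h\le n^{-\zeta-\gamma/2}$ and $V(w)\doteq\mathbb E\min(1,X_1^2/w^2)$. Apply Lemma 3.3 with $N=1$, $r=2$ and $\theta=1/(1+\zeta+\gamma/4)$. We have $n^{1-\theta}h^\theta=(n^{\zeta+\gamma/4}h)^\theta\le h^\tau$ for some $\tau=\tau(\alpha,\gamma)>0$. Thus, with $v\doteq h^\tau$,

$$\sum_jG(w_j)=O(h)\quad\Longrightarrow\quad\sum_jV(w_j)=O(v). \tag{3.2}$$

Call a closed set $\mathcal W\subset(0,\infty]^n$ a *weight class* if it has three properties:

- every $w\in\mathcal W$ satisfies $\sum_jG(2w_j)\le h$;
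- $w\in\mathcal W$ and $w'\ge w$ imply $w'\in\mathcal W$;
- every vector in $(0,\infty]^n$ has a positive multiple in $\mathcal W$.

For large $n$ the first property forces $w_j\ge1$. If $u$ has a finite coordinate, set $\Phi(u)\doteq\max\{s>0:u/s\in\mathcal W\}$. This function is nondecreasing and positively homogeneous. The *depth* associated with $\mathcal W$ is $\varphi(x)\doteq\Phi(\rho(x))$ on $K^\circ$, and $\varphi\doteq0$ elsewhere.

**Lemma 3.4** *The depth is continuous on $\mathbb R^n$. For every $x\in\mathbb R^n$ there is $w(x)\in\mathcal W$ such that*

$$|\varphi(x+te_l)-\varphi(x)|\le|t|/w_l(x)\qquad\text{for all }l\text{ and }t.$$

*For $x\in K^\circ$ one can take $w(x)=\rho(x)/\varphi(x)$.*

**Proof.** Let $x\in K^\circ$, $x'=x+te_l$ and $u=|t|/\rho_l(x)$. The points $x+se_l$ with $|s|<\rho_l(x)$ lie in $K^\circ$, and each finite $\rho_j$ is positive and concave on $K^\circ$. Therefore

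$$\rho(x')\ge(1-u)\rho(x)\ \text{ if }u<1,\qquad\rho(x')\le(1+u)\rho(x)\ \text{ if }x'\in K^\circ. \tag{3.3}$$

Since $\varphi\ge0$, it follows in every case that $|\varphi(x')-\varphi(x)|\le u\varphi(x)=|t|/w_l(x)$.

Now let $x\notin K^\circ$. Choose $a\ne0$ with $\langle a,x-y\rangle\ge0$ for all $y\in K$. Scale $a$ so that $w(x)\doteq(1/|a_j|)_j$ has $\Phi(w(x))=1$. For $y\in K^\circ$ we have $\rho_j(y)\le\langle a,x-y\rangle/|a_j|$, and hence $\varphi(y)\le\langle a,x-y\rangle$. This gives both the required bound and continuity at $x$. Continuity on $K^\circ$ follows from that of the finite $\rho_j$, because $\Phi$ is monotone and homogeneous. ■

**Lemma 3.5** *Let $g$ be a bounded Borel map from $\mathbb R^n$ to a Euclidean space. Suppose that for each $x$ there is $w(x)\in\mathcal W$ with*

$$\|g(x+te_l)-g(x)\|^2\le B\min\{1,t^2/w_l(x)^2\}\qquad\text{for all }l\text{ and }t.$$

*Then $\mathbb E\|g(X)-\mathbb Eg(X)\|^2\le CBv$.*

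**Proof.** By the Efron–Stein inequality [7, Theorem 3.1], the variance is at most the sum over $l$ of the expected variance in coordinate $l$, with the other coordinates held fixed. Each of these variances is at most the mean square distance from the value of $g$ at any fixed value of that coordinate.

Choose $R$ with $P(|X_1|\le R)\ge1/2$, and average the fixed value over the law of $X_1$ given $|X_1|\le R$. Let $X^{(l)}$ be $X$ with coordinate $l$ resampled. We obtain

$$\mathbb E\|g(X)-\mathbb Eg(X)\|^2\le2\,\mathbb E\sum_lI_{\{|X_l|\le R\}}\|g(X^{(l)})-g(X)\|^2.$$

Given $X=x$, the $l$-th term has mean at most $B\,\mathbb E\min\{1,(R+|X_1|)^2/w_l(x)^2\}$. This is at most $CB\,V(w_l(x))$, since $V(w)\ge c/w^2$ for $w\ge1$. Now use (3.2). ■

**Lemma 3.6** *Let $K\ne\mathbb R^n$ be admissible with nonempty interior, and let $\varphi$ be the depth for the class $\{w:\sum_jG(w_j)\le h\}$. If $P(\varphi(X)\ge1)\ge1/2$, then Proposition 3.2(a) holds and $\sum_jG(m_j)\le Ch$. If also $P(\varphi(X)\le1)\ge1/2$, then $p\ge c_0h$ for a constant $c_0>0$.*

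**Proof.** By Lemmas 3.4 and 3.5, $\min(\varphi(X),1)$ has variance $O(v)$. It equals 1 with probability at least $1/2$, so $P(\varphi(X)\ge1/2)=1-o(1)$. In other words, the event

$$H\doteq\Big\{X\in K^\circ,\ \sum_jG(2\rho_j(X))\le h\Big\}$$

has probability $1-o(1)$. Then $P(H,\ \rho_j(X)\le m_j)\ge1/4$, and so $G(2m_j)\le4\,\mathbb E[G(2\rho_j(X));H]$. Summing over $j$ gives $\sum_jG(m_j)\le Ch$.

To prove (a), we repeatedly reduce the number of coordinates in which $\rho_j$ is far below its median. Put $n_i\doteq nv^{i/2}$ and define the weight classes

$$\mathcal W_i\doteq\Big\{w:\ \sum_jG(2w_j)\le h,\quad\#\{j:w_j<4^{-i}m_j<\infty\}\le n_i\Big\}.$$

We claim that $P(\rho(X)\in\mathcal W_i)=1-o(1)$ for each fixed $i$. The case $i=0$ has just been shown.

Assume the claim for $i$. Let $\varphi_i$ and $w(x)$ be the depth and the weights for $\mathcal W_i$. Let $\chi$ equal 0 on $[0,1/2]$ and 1 on $[1,\infty)$, and be linear in between. For $j$ with $m_j<\infty$ set

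$$g_j(x)\doteq\chi(\varphi_i(x))\,\big[1-\chi\big(2\cdot4^i\rho_j(x)/m_j\big)\big]\in[0,1].$$

If $g_j(x)\ne0$, then $w_j(x)=\rho_j(x)/\varphi_i(x)<4^{-i}m_j$. So at every point at most $n_i$ of the $g_j$ are nonzero.

Consider $x'=x+te_l$ with $|t|\le w_l(x)/8$. If $\varphi_i(x)\le1/4$, then $g(x)=g(x')=0$ by Lemma 3.4. Otherwise $|t|/\rho_l(x)\le4|t|/w_l(x)\le1/2$. In that case (3.3) and Lemma 3.4 show that each $g_j$ changes by at most $C|t|/w_l(x)$. Whatever the value of $t$, at most $2n_i$ of the $g_j$ change, each by at most 1. Thus Lemma 3.5 applies with $B=Cn_i$.

Also $P(g_j(X)\ne0)\le P(\rho_j(X)<m_j)\le1/2$. The Cauchy–Schwarz inequality then gives $\mathbb Eg_j^2\le2\operatorname{var}g_j$, and so

$$\mathbb E\|g(X)\|^2\le Cn_iv.$$

When $\rho(X)\in\mathcal W_i$, every $j$ with $\rho_j(X)<4^{-i-1}m_j$ has $g_j(X)=1$. By Markov's inequality there are at most $n_{i+1}$ such $j$, except on an event of probability $O(\sqrt v)$. This proves the claim for $i+1$. Since $v\le n^{-\tau\gamma/2}$, there is a fixed $i$ with $n_i<1$, and (a) follows with $C_0=4^i$.

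We turn to the lower bound on $p$. Let $m_j<\infty$. With probability at least $1/4$ we have $X\in K^\circ$, $\rho_j(X)\le m_j$, and $|X_l|\le m_l$ for all $l$. On this event resample coordinate $j$. With probability at least $cG(m_j)$, the new value has modulus above $2m_j$ and points toward the nearer boundary. This is where admissibility is used: for a lower set the nearer boundary is always in the positive direction.

The new point is outside $K$, and $j$ is its only coordinate with $|x_j|>m_j$. These events are disjoint for different $j$, so $p\ge c\sum_jG(m_j)$. Finally, if $P(\varphi(X)\le1)\ge1/2$, then some $y\in E$ has $\varphi(y)\le1$. For this $y$,

$$h<\sum_jG(\rho_j(y)/2)\le\sum_jG(m_j/(2C_0))\le C\sum_jG(m_j).\qquad■$$

**Proof of Proposition 3.2.** Take $h\doteq2p/c_0$, which is at most $n^{-\zeta-\gamma/2}$ for large $n$. Let $\varphi$ be as in Lemma 3.6. We show that $P(\varphi(X)\ge1)\ge1/2$, which gives (a) and (b).

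Suppose not. Fix $z\in K^\circ$. For $s\ge1$ the admissible set $K_s\doteq z+s(K-z)\supset K$ has depth $\varphi^s(y)=s\varphi(z+(y-z)/s)$. This is continuous and nondecreasing in $s$, and tends to infinity. Let $s^*$ be the smallest median of $\min\{s\ge1:\varphi^s(X)\ge1\}$. Then $s^*>1$, and by continuity 1 is a median of $\varphi^{s^*}(X)$. Lemma 3.6 gives $p\ge p(K_{s^*})\ge c_0h=2p$, a contradiction.

For (c), let $\tilde X_j\doteq X_jI_{\{|X_j|\le m_j/\log n\}}$ and

$$f(x)\doteq\min\Big\{1,\ C_0\inf_{y\in E}\sum_j|x_j-y_j|/m_j\Big\}.$$

By (3.1), $f=1$ off $K$. By (a), (b) and (2.2),

$$\mathbb Ef(\tilde X)\le\mu(E^c)+\sum_jG(m_j/\log n)=o(1).$$

The Doob martingale of $f(\tilde X)$ has increments bounded by $B=2C_0/\log n$. By (3.2), its conditional variances sum to at most $\sigma^2\doteq C_0^2\sum_jV(m_j)=O(p^\tau)$. For such a martingale, Freedman's inequality [14, Theorem 1.6] bounds the probability of an upward deviation $t$ by $(e\sigma^2/(tB))^{t/B}$. With $t=1/2$, the probability in (c) is at most

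$$P(f(\tilde X)=1)\le(Cp^\tau\log n)^{(\log n)/(4C_0)}.$$

This is $o(p^D)$ because $p\le n^{-\gamma}$. ■

### 3.2 Analysis of the algorithm

Say that a test of $t$ *errs* in either of two cases: it is negative although $t_j>m_j$ for some $j$, or it is positive although $\sum_jt_j/m_j<1/C_0$.

**Lemma 3.7** *If $0<p\le n^{-\zeta-\gamma}$, then a test of any given $t$ errs with probability at most $\exp(-c\log^2n)$.*

**Proof.** Suppose $t_j>m_j$. With probability at least $1/2-o(1)$ we have $Y\in K^\circ$ and $\rho_j(Y)<t_j$. Then $Y+\xi_jt_je_j\notin K$ for at least one value of $\xi_j$. Put $z=\sum_{l\ne j}\xi_lt_le_l$. By convexity, at least one of the two points $Y+\xi_jt_je_j\pm z$ is also outside $K$. Since $z$ is symmetric, a probe exits with probability at least $1/8-o(1)$.

If instead $\sum_jt_j/m_j<1/C_0$, then by (3.1) a probe exits with probability at most $\mu(E^c)=o(1)$. Hoeffding's inequality completes the proof. ■

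**Proof of Theorem 3.1.** The index $T$ has mean $k/p$ and variance at most $k/p^2$. With probability at least $7/8$ we therefore have $|Tp/k-1|\le\varepsilon/2$. On this event $k/T$ has relative error at most $\varepsilon$, and $T\le2k/p$. It suffices to show that on this event the algorithm finds $T$ within the budget, except with probability $o(1)$.

If $p>n^{-\zeta-\gamma}$, Step 1 finds $T$. So assume $p\le n^{-\zeta-\gamma}$. The rest of the argument does not depend on whether Step 1 is run.

*Step 2.* Let $m_*\doteq\min_jm_j$, which is finite and tends to infinity. By Lemma 3.7, with probability $1-o(1)$ the test is positive at $2m_*$ and negative at $m_*/(2C_0n)$. Then $m_*/(2C_0n)<s\le4m_*$. Proposition 3.2(b), (c) and (2.2) give

$$p\le2nG(m_*/\log n)\le n^2G(s),\qquad G(s)\le Cn^{2\alpha}G(m_*)\le Cn^{2\alpha}p.$$

Hence $n^{-C}/p\le N_0\le2/p$. Moreover $G(s)\ge p/n^2$ implies $s\le p^{-C}$. So Step 2 uses $O(\log\log(1/p))$ tests.

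*Correctness of Step 3.* Condition on $N_0$, and consider the blocks of size at most $4k/p$. There are $O(\log n)$ of them. Together they contain between $2k/p$ and $8k/p$ rows.

By Proposition 3.2(c) with $D$ large, with probability $1-o(1)$ every hit in these blocks has an entry with $|X^i_j|\log n>m_j$. Suppose that no test errs. Then every group containing $j$ is positive, and the scan of column $j$ flags row $i$ before it stops. Thus every hit is recorded.

*Cost of Step 3.* Put $w_j\doteq m_j/(C_0\log n)$. For a block of size $N$ define

$$W\doteq\sum_j\min(1,M_j/w_j),\qquad W'\doteq\#\{(i,j):|X^i_j|\ge w_j\}.$$

As long as no test errs, a positive group $S$ satisfies $\sum_{j\in S}\min(1,M_j/w_j)\ge1$. The groups at one level of the splitting are disjoint, so at most $W$ of them are positive. Likewise, at most $W'$ of the tests in the column scans are positive. The block therefore uses $O(1+W\log n+W')$ tests and at most $W'$ further queries.

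Now $N\sum_jG(w_j/2)\le Ck(\log n)^{2\alpha}$, and this bounds $\mathbb EW'$. Lemma 3.3 with $r=1$ and $\theta=1/(\max(\alpha,1)+\gamma)$ gives

$$\mathbb EW\le C(\log n)^{2\alpha}\,k\,(n/k)^{1-\theta}\le C(\log n)^{2\alpha}n^\gamma\,k\,(n/k)^{(1-1/\alpha)^+}.$$

Sum over the blocks and apply Markov's inequality. With probability $1-o(1)$, the number of tests made in these blocks before any error occurs is at most

$$(\log n)^Cn^\gamma\big[k(n/k)^{(1-1/\alpha)^+}+k\big].$$

This number is polynomial in $n$. By Lemma 3.7, an error occurs among that many tests with probability $o(1)$. Each test costs at most $2\lceil\log^2n\rceil$ queries, and the stated bounds follow. ■

## 4 The lower bound

In this section we also allow a stronger oracle. Let $K=\{L\le1\}$, with $L$ finite, convex and nondecreasing. A *strong query* at $x$ returns $L(x)$ and the subdifferential $\partial L(x)$. Let $Q^*(n,\varepsilon,q)$ be the least number of strong queries that achieves (2.3) for all such $L$ with $p(K)\ge q$. Clearly $Q^*\le Q$.

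**Theorem 4.1** *Under the assumptions of Theorem 2.1,*

$$Q^*(n,\varepsilon,q)\ge n^{-\gamma}\varepsilon^{-2}\big[(n\varepsilon^2)^{(1-1/\alpha)^+}+n^\zeta\big],\qquad Q(n,\varepsilon,q)\ge c\log\log(1/q).$$

Since $\gamma$ is arbitrary, this completes the proof of Theorem 2.1.

The hard instances for the first bound all have the same form. A known set $K_0$ is cut by hidden constraints $\sum_{j\in S}x_j\le b$ with $|S|=d$. The set $K_0$ prevents any one query from examining many of these constraints.

Let $K_0$ be a closed, convex, permutation invariant lower set with $0$ in its interior. For $b>0$ and $1\le d\le n$ put

$$p_0\doteq p(K_0),\qquad p_1\doteq P(X\in K_0,\ X_1+\dots+X_d>b).$$

Let $\pi$ be such that, for every $x\in K_0$, at most a fraction $\pi$ of the $d$-element sets $S$ satisfy $\sum_{j\in S}x_j\ge b$. The next lemma holds for any law of $X_1$.

**Lemma 4.2** *For each $c_1>0$ there is $C_1$ with the following property. Suppose that $\varepsilon\le1/10$, $p_0\ge q>0$, and that $\lambda$ satisfies*

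$$\lambda\ge\varepsilon^{-2},\qquad\lambda p_1\ge c_1p_0,\qquad(1+C_1\varepsilon)\lambda\pi\le1.$$

*Then $Q^*(n,\varepsilon,q)\ge1/(3C_1^2\varepsilon^2\lambda\pi)$.*

**Proof.** Put $\delta=C_1\varepsilon$, and let $\lambda'$ be either $\lambda$ or $(1+\delta)\lambda$. For the $d$-element sets $S$, let $\Pi_S$ be independent Poisson variables with mean $\lambda'/\binom nd$. Let $L_0$ be the maximum of $1/2$ and the Minkowski functional of $K_0$. Define

$$L(x)\doteq\max\Big\{L_0(x),\ \max_{S:\Pi_S>0}\frac1b\sum_{j\in S}x_j\Big\}.$$

Then $K=\{L\le1\}\subset K_0$, so $p(K)\ge q$.

We first show that a successful algorithm distinguishes the two values of $\lambda'$. Let $\pi(x)$ be the fraction of sets $S$ with $\sum_{j\in S}x_j>b$. Then $\int_{K_0}\pi(x)\,d\mu=p_1$, and

$$\bar p(\lambda')\doteq\mathbb E\,p(K)=p_0+\int_{K_0}\big(1-e^{-\lambda'\pi(x)}\big)d\mu.$$

Write $u=\lambda p_1$. The hypotheses give

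$$\bar p(\lambda')\le(c_1^{-1}+1+\delta)u,\qquad\bar p((1+\delta)\lambda)-\bar p(\lambda)\ge\delta u/e.$$

Adding one constraint changes $p(K)$ by at most $p_1$. By the Efron–Stein inequality, $\operatorname{var}p(K)\le\lambda'p_1^2\le(1+\delta)\varepsilon^2u^2$. Chebyshev's inequality and (2.3) now show that, with probability at least $0.74$,

$$|\hat p-\bar p(\lambda')|\le\varepsilon u\big(c_1^{-1}+1+\delta+11\sqrt{1+\delta}\big).$$

Since $\delta\le C_1/10$, the right side is less than $\delta u/(2e)$ when $C_1$ is large. The two laws of $\hat p$ are thus at total variation distance at least $0.48$. By Pinsker's inequality, their relative entropy is at least $1/3$.

Next we bound the information in a query. At a query $x$, reveal $\Pi_S$ for all $S$ with $\sum_{j\in S}x_j\ge bL_0(x)$. This determines $L$ in a neighborhood of $x$. Since $x/L_0(x)\in K_0$, at most $\pi\binom nd$ variables are revealed. Each newly revealed variable contributes relative entropy

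$$\frac{\lambda}{\binom nd}\big[(1+\delta)\log(1+\delta)-\delta\big]\le\frac{\lambda\delta^2}{\binom nd}.$$

The chain rule gives $Q^*\pi\lambda\delta^2\ge1/3$. ■

**Proof of Theorem 4.1.** We apply Lemma 4.2 three times.

*Case 1: a bounded number of jumps, for any $\alpha$.* Fix an integer $d>2A$, and choose $r=r_n$ with $n\bar F(r)\to1$. Let $b=(d-1/8)r$ and

$$K_0=\Big\{x:\ \max_jx_j\le r,\ \ \sum_{j\in U}x_j\le(d+\tfrac12)r\text{ whenever }|U|=d+1\Big\}.$$

Suppose $x\in K_0$ and $\sum_{j\in S}x_j\ge b$. Then $x_j\ge7r/8$ for all $j\in S$. Two different such sets would give $d+1$ coordinates with sum at least $(d+3/4)r$. So we can take $\pi=1/\binom nd$. Also $p_0\ge1/2$, and

$$p_1\ge P(b/d<X_1\le r)^d\,P(X_1\le r/2)^{n-d}\ge cn^{-d}.$$

For $\varepsilon\le1/C_1$, Lemma 4.2 with $\lambda=\binom nd/2$ gives $Q^*\ge c\varepsilon^{-2}$. For larger $\varepsilon$ the same bound follows from $Q^*\ge1$.

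*Case 2: hidden coordinates, for $\alpha>1$.* Fix $\alpha_1\in(1,\alpha)$. We show that

$$Q^*\ge c\,\varepsilon^{-2}(n\varepsilon^2)^{1-1/\alpha_1}.$$

By Case 1 we may assume that $n\varepsilon^2$ exceeds a large constant. Take

$$R=n^3,\qquad K_0=\Big\{x:\sum_jx_j^+\le R\Big\},\qquad d=1,\qquad b=\frac{R}{4(n\varepsilon^2)^{1/\alpha_1}},\qquad\lambda=\varepsilon^{-2}.$$

A point outside $K_0$ has one coordinate above $R/2$, or two coordinates above $R/(2n)$. Hence

$$n^{-4\alpha}\le\bar F(R)\le p_0\le n\bar F(R/2)+\big(n\bar F(n^2/2)\big)^2\le Cn\bar F(R).$$

By regular variation and Potter's bounds,

$$p_1\ge P(b<X_1\le2b)\,P\Big(\sum_{j\ge2}X_j^+\le R/2\Big)\ge c\bar F(b)\ge c\,n\varepsilon^2\bar F(R).$$

So $\lambda p_1\ge c_1p_0$. A point of $K_0$ has at most $R/b$ coordinates that are at least $b$. We can therefore take $\pi=R/(bn)$, and then $\lambda\pi=4(n\varepsilon^2)^{-(1-1/\alpha_1)}$. Lemma 4.2 gives the claim.

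*Case 3: hidden Gaussian directions, for $\alpha>2$.* Fix $\beta\in(2,\alpha)$ and a small $\eta>0$, and put $p_*\doteq n^{1-\beta/2+\beta\eta}$. Translating the inputs does not change $Q^*$, so assume that $X_1$ has mean 0 and variance $\sigma^2$. Define $t>0$ by $\exp(-(1+\eta)t^2/2)=\varepsilon^2p_*$, and set

$$u=n^{1/2-\eta},\qquad d=\lfloor\eta^2n\rfloor,\qquad b=t\sigma\sqrt d,\qquad\lambda=\varepsilon^{-2}.$$

Let $K_0$ consist of the points that lie coordinatewise below some point of

$$Z\doteq\Big\{z:\ \max_j|z_j|\le u,\ \ \sum_jz_j^2\le(1+\eta)\sigma^2n,\ \ \sum_jz_j\le2t\sigma\sqrt n\Big\}.$$

The Appendix shows that

$$\tfrac12(\varepsilon^2p_*)^4\le p_0\le Cp_*,\qquad p_1\ge\tfrac12\varepsilon^2p_*,\qquad\text{and one can take }\pi=(\varepsilon^2p_*)^{1-7\eta}. \tag{4.1}$$

In addition $p_0\ge P(X_1>u)\ge n^{-\alpha}\ge q$. For small $\eta$ we have $\lambda\pi\le p_*^{1-7\eta}n^{14A\eta}\to0$. Lemma 4.2 gives

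$$Q^*\ge c\,(\varepsilon^2p_*)^{-(1-7\eta)}\ge\varepsilon^{-2}n^{\beta/2-1-O(\eta)}. \tag{4.2}$$

Take $\alpha_1$ and $\beta$ close to $\alpha$, and $\eta$ small. The three cases together prove the first assertion.

For the second, consider the sets $\{x_1\le a^i\}$, where $a$ is a fixed number with $a^\alpha\ge4$. From some $i$ on, the ratios of successive probabilities lie in $[c,1/3]$. This yields at least $c\log(1/q)$ admissible sets with $p\ge q$, no two of which share an acceptable answer. Once its random choices are fixed, an algorithm making $Q$ yes-or-no queries has at most $2^Q$ possible outputs. Averaging over these choices gives $2^Q\ge\frac34c\log(1/q)$. ■

## 5 The role of the assumptions

The construction in Case 3 uses only a moment of $X_1$. It therefore shows what happens when either of the two main hypotheses is removed.

**Corollary 5.1** *Let $\beta>2$ and $\gamma>0$, and do not assume (2.1).*

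*(a) If $X_1$ is nondegenerate and $\mathbb E|X_1|^\beta<\infty$, then $Q^*(n,1/10,n^{-2\beta})\ge n^{\beta/2-1-\gamma}$ for large $n$.*

*(b) If $X_1$ has any continuous distribution function $F$, the same lower bound holds for yes-or-no queries when $K$ ranges over all Borel lower sets.*

**Proof.** For $\varepsilon=1/10$, (4.1) gives $p_0\ge n^{-2\beta}$, and (a) follows from (4.2).

For (b), apply (a) to the uniform variables $F(X_j)$. If $K$ is a lower set, so is $\{x:(F(x_1),\dots,F(x_n))\in K\}$. A query to the latter set is answered by one query to $K$. ■

For lognormal, Weibull or Gaussian inputs, $\beta$ is arbitrary in (a). No algorithm then handles all nondecreasing convex losses with a number of evaluations polynomial in $n$ and $\log(1/p)$. By (b), the same is true for Pareto inputs if the loss is only assumed to be nondecreasing.

## Appendix

Here we prove (4.1). We assume only that $X_1$ has mean 0, variance $\sigma^2>0$ and $\mathbb E|X_1|^\beta<\infty$. Let $\eta$ be small enough that $p_*\to0$ and $(\beta-1)(1/2-\eta)>1/2$. Then $c\log n\le t^2\le C\log n$.

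We use Bernstein's inequality [7]. For independent centered summands bounded by $B$, with total variance at most $s^2$, the sum is at least $x$ with probability at most $\exp(-x^2/(2s^2+2Bx/3))$.

Let $\tilde X$ have the law of $X$ given $\max_j|X_j|\le u$. The conditioning event has probability at least $1-Cnu^{-\beta}=1-Cp_*$. The $\tilde X_j$ are iid, with mean $O(u^{1-\beta})=o(n^{-1/2})$, second moment $\sigma^2+o(1)$ and bounded $\beta$-th moment. Bernstein's inequality, applied to $\sum_j\tilde X_j^2$ and to $\sum_j\tilde X_j$, gives

$$P(\tilde X\notin Z)\le\exp(-cn^{2\eta})+\exp(-(2-o(1))t^2)=o(\varepsilon^2p_*).$$

Hence $p_0\le Cp_*$.

For the lower bounds, fix $y$ so large that the standard normal tail at $y$ exceeds $\exp(-(1+\eta)y^2/2)$. Split $\{1,\dots,d\}$ into $\ell=\lfloor t^2/y^2\rfloor$ nearly equal parts. By Lyapunov's central limit theorem, the probability that the sum of the $\tilde X_j$ over one part exceeds $b/\ell$ converges to that normal tail. The parts are independent, so for large $n$

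$$P(\tilde X_1+\dots+\tilde X_d>b)\ge\exp(-(1+\eta)y^2\ell/2)\ge\varepsilon^2p_*.$$

Subtracting $P(\tilde X\notin Z)$ and removing the conditioning gives $p_1\ge\varepsilon^2p_*/2$. The same splitting argument with $(n,2t)$ in place of $(d,t)$ gives

$$p_0\ge P\Big(\sum_jX_j>2t\sigma\sqrt n\Big)\ge\tfrac12(\varepsilon^2p_*)^4.$$

It remains to bound $\pi$. Let $x\le z$ with $z\in Z$, and let $S$ be a uniformly chosen $d$-element set. By [16, Theorem 4], the moment generating function of $\sum_{j\in S}z_j$ is at most that of the sum of $d$ draws with replacement. Bernstein's bound therefore applies to it. The mean is at most $2t\sigma d/\sqrt n\le2\eta b$. Each centered draw has variance at most $(1+\eta)\sigma^2$ and modulus at most $2u$, and $ub=o(n)$. Consequently

$$P\Big(\sum_{j\in S}x_j\ge b\Big)\le\exp\Big(-\frac{(1-2\eta)^2t^2}{2(1+\eta)+o(1)}\Big)\le e^{-(1-6\eta)t^2/2}\le(\varepsilon^2p_*)^{1-7\eta}.\qquad■$$
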